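# Finishing a Training Run: The Oracle Complexity of Cooldown and Checkpoint Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WSqD schedule of Ma and Chen (2026) runs a horizon-free base phase and spends the last fraction $\alpha$ of its $T$ steps on a linear cooldown. Its guarantee in stochastic convex optimization is $O(\log(1/\alpha)/\sqrt T)$. We prove that no algorithm put in place of the cooldown can remove the logarithm. Suppose the base phase ends at learning rate $\eta$ and saves a checkpoint every $m$ steps. An arbitrary randomized algorithm receives these checkpoints and makes $n$ further first-order queries. On $G$-Lipschitz objectives, the minimax error is $(\frac14+o(1))G^2\eta\log(m/n)$ as $m/n\to\infty$, even with exact gradients. Averaging checkpoints and then cooling down linearly attains this value. We also show that $\alpha^{-o(1)}$ checkpoints, however they are placed, do not improve the leading constant of WSqD. Finally, over all nonincreasing horizon-free base phases and all finishing algorithms with that many checkpoints, the best dependence on $\alpha$ is $\Theta(\sqrt{\log(1/\alpha)})$.

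**Keywords:** learning rate schedule; cooldown; checkpoint merging; oracle complexity; stochastic convex optimization

## 1 Introduction

A training run of unknown length is commonly split in two. A long base phase ignores the horizon and saves occasional checkpoints. When a model is needed, a short finishing phase turns those checkpoints into one. The finishing work is discarded if training is later extended, so it should be as short as possible.

The usual choice is a linear cooldown from the latest checkpoint. One could instead merge checkpoints, extrapolate them, change the optimizer, or run a bundle method. This leads to the question studied here:

> *Given the checkpoints of a base phase and a small additional budget, how accurate a model can any algorithm produce?*

### 1.1 Prior approaches

Ma and Chen (2026) proposed WSqD. With $N=(1-\alpha)T$ and $n=\alpha T$, its learning rates are

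$$
\eta_t=\frac{c_0}{\sqrt{t+T_0}}\quad(1\le t\le N),\qquad \eta_{N+j}=\eta_N\frac{n-j}{n}\quad(1\le j\le n).\tag{1}
$$

For $G$-Lipschitz objectives on a Euclidean ball of radius $R$, their theorem bounds the error by

$$
O\left(\Big(\frac{R^2}{c_0}+c_0G^2\Big)\frac{\log(1/\alpha)}{\sqrt T}\right).\tag{2}
$$

Existing lower bounds do not say whether a better finishing phase could avoid the logarithm. Oracle lower bounds (Nemirovski and Yudin, 1983; Agarwal et al., 2012) apply to all algorithms, but give only $\Omega(RG/\sqrt T)$. Last-iterate lower bounds do contain logarithms. Harvey et al. (2019) proved one for inverse-square-root rates, and Kornowski and Shamir (2026) identified $\sqrt{\log T/T}$ as the best rate of a horizon-independent schedule. These results concern iterates of the subgradient method. Their logarithmic constructions compare the last iterate with the initial point, which a finishing algorithm could simply return.

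### 1.2 This paper

We treat finishing as an oracle problem in which the checkpoints are side information. There are three main findings.

- *A sharp trade-off.* With a checkpoint every $m$ steps and $n$ further queries, the minimax error is $(\frac14+o(1))G^2\eta_N\log(m/n)$. The case $m=N$ shows that the cooldown in (1) is asymptotically optimal among all algorithms, including its constant.
- *Arbitrary checkpoint times.* Any $k$ checkpoints reduce the factor $\log(1/\alpha)$ by at most $O(\log k+\log\log(1/\alpha))$.
- *Arbitrary monotone base phases.* Retuning $c_0$ improves the factor $\log(1/\alpha)$ in (2) to $\sqrt{\log(1/\alpha)}$. No nonincreasing horizon-free base phase and finishing algorithm can improve this order unless they keep polynomially many checkpoints in $1/\alpha$.

**Comparison with last-iterate constructions.** We borrow the mechanism of Harvey et al. (2019), in which each step displaces a new direction that later steps restore slowly. Two further ideas are needed. First, we reuse or share these directions so that the whole affine hull of the checkpoints is suboptimal, as certified by one affine minorant of small slope. Second, we hide this minorant so that no $n$ gradients of the objective allow much progress against it. This includes the gradients used by the base phase.

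## 2 Theoretical analysis

### 2.1 Problem setup and assumptions

Let $\mathcal W\subset\mathbb R^d$ be the Euclidean ball of radius $R$ about the origin, and let $f^*=\min_{\mathcal W}f$. The base phase is

$$
w_1=0,\qquad w_{t+1}=\Pi_{\mathcal W}(w_t-\eta_t\widehat g_t),\quad t=1,\dots,N.
$$

**Assumption 1 (Objective and oracle).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz. A query at $w$ returns $f(w)$ and a vector $\widehat g$ with $\|\widehat g\|\le G$ whose conditional expectation given the past lies in $\partial f(w)$.

A *checkpoint set* is a fixed set $\mathcal C\subseteq\{1,\dots,N+1\}$ containing $1$ and $N+1$. Its *gaps* are the differences between consecutive elements.

A *finisher* with budget $1\le n\le N$ receives $(w_c)_{c\in\mathcal C}$, makes $n$ adaptive queries anywhere in $\mathbb R^d$, and outputs $\widehat w\in\mathcal W$. It may be any measurable randomized procedure, and it knows $d,R,G,\mathcal C$ and the schedule. Define

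$$
\mathcal E(\mathcal C,n)=\inf_{\text{finishers}}\ \sup_{d,\ f,\ \text{oracle}}\ \mathbb E[f(\widehat w)-f^*].
$$

**Assumption 2 (Base schedule).** The rates $\eta_1,\dots,\eta_N$ are nonincreasing, and for some $\Lambda\ge1$,

$$
\eta_N\ge\frac{R}{\Lambda G\sqrt N},\qquad \sum_{s\le t}\eta_s\le\frac{\Lambda R\sqrt t}{G}\quad\text{for }n\le t\le N.
$$

When $N\ge T_0$, the WSqD base satisfies this with $\Lambda=\max\{2c_0G/R,\sqrt2R/(c_0G)\}$. A constant rate of order $R/(G\sqrt N)$, as in warmup-stable-decay, satisfies it with $\Lambda=O(1)$. Below, $C$ denotes a universal constant.

### 2.2 Minimax theory

Our main result is the following lower bound, proved in Appendix A.

**Theorem 1 (Lower bound for every finisher).** *Let Assumptions 1 and 2 hold.*

*(a) If all gaps of $\mathcal C$ are at least $m\ge n$, and $L=\log(m/n)$, then*

$$
\mathcal E(\mathcal C,n)\ge\frac{G^2\eta_N}{4}\Big(L-C\log\big(\Lambda(L+2)\big)\Big).
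$$

*(b) If $\mathcal C$ is any checkpoint set with $k$ elements, and $L=\log(N/n)$, then*

$$
\mathcal E(\mathcal C,n)\ge\frac{G^2\eta_N}{4}\Big(L-C\log\big(k\Lambda(L+2)\big)\Big).
$$

**Remark 1.** The hard instances use an exact, deterministic, memoryless oracle. They are differentiable at $w_1,\dots,w_N$, and the projection never acts. The bounds remain valid if the finisher also receives the entire loss curve $(f(w_t))_t$.

The matching upper bound is proved in Appendix B.

**Theorem 2 (Merging followed by cooldown).** *Let Assumption 1 hold, and use the WSqD base with $N\ge T_0$.*

*(a) The cooldown in (1), started at $w_{N+1}$, has expected error at most*

$$
\frac{G^2\eta_N}{4}\Big(\log\frac Nn+C\Big)+\frac{CR^2}{c_0\sqrt N}.
$$

*(b) Suppose all gaps of $\mathcal C$ are at most $2m$, where $m\ge n$, and put $L=\log(m/n)$. The same cooldown, started at a fixed weighted average of the checkpoints, has expected error at most*

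$$
\frac{G^2\eta_N}{4}\big(L+C\log(L+2)\big)+\frac{CR^2}{c_0\sqrt N}.
$$

Thus, for the WSqD base and gaps in $[m,2m]$,

$$
\mathcal E(\mathcal C,n)=\frac{G^2\eta_N}{4}\Big(\log\frac mn+O\big(\log(2+\log\tfrac mn)\big)\Big),\tag{3}
$$

where the implied constant depends only on $c_0G/R$. Our last result, proved in Appendix C, also optimizes over the base phase.

**Theorem 3 (All monotone horizon-free bases).** *There are universal constants $c,\alpha_0>0$ with the following property. Fix $0<\alpha\le\alpha_0$ and any positive nonincreasing sequence $(\eta_t)_{t\ge1}$. For each $T$, let $n=\lceil\alpha T\rceil$ and $N=T-n$, and let $\mathcal C_T$ be any checkpoint set with at most $\alpha^{-c}$ elements. Then*

$$
\limsup_{T\to\infty}\sqrt T\,\mathcal E(\mathcal C_T,n)\ge cRG\sqrt{\log(1/\alpha)}.
$$

*WSqD with $c_0=R/(G\sqrt{\log(1/\alpha)})$ attains this bound up to a universal factor.*

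**Optimality of the linear cooldown.** Take $\mathcal C=\{1,N+1\}$ and fix $c_0$. By (3) and Theorem 2(a), the ratio of the worst-case error of WSqD to the minimax error tends to one as $\alpha\to0$. Theorem 1(b) gives the same conclusion against finishers holding any $\alpha^{-o(1)}$ checkpoints.

**Exchanging storage for computation.** For $k$ evenly spaced checkpoints, the logarithm in (3) is $\log(1/(\alpha k))+O(1)$. To leading order, only the product of the number of checkpoints and the cooldown length matters. About $1/\alpha$ checkpoints remove the logarithm, and by Theorem 1(b), $\alpha^{-\Omega(1)}$ are necessary under every placement.

**Compatibility with averaging guarantees.** A running average of the iterates, or an iterate saved at a uniformly random time, has expected error $O(RG/\sqrt T)$ for $c_0=R/G$. Neither is available from checkpoints saved at a few predetermined times. Theorem 1 measures the cost of not having recorded them.

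## 3 Related work

**Last iterates and cooldowns.** Shamir and Zhang (2013) proved the classical last-iterate upper bound. Jain et al. (2021), Zamani and Glineur (2023), Defazio et al. (2023) and Schaipp et al. (2025) showed how horizon-dependent decay removes its logarithm. The constant $1/4$ appears in Zamani and Glineur's exact analysis of the last iterate under constant steps. Theorem 2(a) is an application of their moving-comparator argument. We express that argument through the Moreau envelope, which Davis and Drusvyatskiy (2019) used as a potential for stochastic subgradient methods.

**Checkpoint merging.** Hägele et al. (2024), Tian et al. (2025) and Meterez et al. (2026) study averaging as an alternative to decay. A recent preprint (arXiv:2612.34814) characterizes minimax convex averaging on noisy quadratics. Our lower bound concerns nonsmooth objectives and permits arbitrary processing and new queries.

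**Oracle lower bounds.** Hiding an affine piece among orthogonal copies goes back to Nemirovski and Yudin (1983). Random rotations are a standard way to handle randomized algorithms (Woodworth and Srebro, 2016).

## 4 Conclusion

For the WSqD base with regularly spaced checkpoints, averaging followed by a linear cooldown is minimax optimal to leading order. The logarithm in (2) therefore reflects what the checkpoints fail to record about the objective.

Several questions remain. The coefficient of $\log k$ in Theorem 1(b) is not claimed to be sharp, so we have not determined the best placement of polynomially many checkpoints. Our instances are also high-dimensional and nonsmooth. Fixed dimension, smooth objectives and base phases with momentum require separate analyses.

## Appendix A. Lower bound analysis (proof of Theorem 1)

In all appendices we rescale so that $R=G=1$, and write $\theta_t=\sum_{s<t}\eta_s$. After a reduction to linear spans, the proof has two parts.

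- **Part I: from a trajectory to a hard instance (Lemma 2).** We define trajectories called token systems. If one is high at every checkpoint and changes slowly, it yields an instance that is hard for all finishers.
- **Part II: constructing the trajectory (Lemma 3).** Separated checkpoints reuse the same tokens. Arbitrary checkpoints share the supply of new tokens.

### A.1 Preliminaries

**Lemma 1.** *Let $F:\mathbb R^D\to\mathbb R$ be a maximum of finitely many affine pieces with slopes of norm at most one, and suppose $F\le0$ somewhere in the unit ball. Suppose that gradient descent on $F$ from $w_1=0$ with rates $\eta_t$ stays in that ball and has a unique active piece at each of $w_1,\dots,w_N$. If $F\ge\Delta$ on every subspace spanned by $(w_c)_{c\in\mathcal C}$ and at most $n$ slopes, then $\mathcal E(\mathcal C,n)\ge\Delta$.*

#### A.1.1 Proof of Lemma 1

Let $Q:\mathbb R^D\to\mathbb R^d$ be a uniformly random linear isometry, and put $f=F\circ Q^\top$. The oracle returns the value and slope of the first active piece. Then $f^*\le0$ and the base iterates are $Qw_t$. Their losses do not depend on $Q$.

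Fix a finisher and its random seed, and let $M$ be the number of pieces. For $\iota\in\{1,\dots,M\}^n$, let $y_\iota$ be the output when query $j$ is answered using piece $\iota_j$, whether or not that piece is active. Set $y_\iota=0$ if this output is undefined. Let $V_\iota\subseteq\mathbb R^D$ be spanned by the checkpoints and these $n$ slopes.

The vector $y_\iota$ depends on $Q$ only through its restriction to $V_\iota$. Given this restriction, the image of each unit vector in $V_\iota^\perp$ is uniform on the unit sphere of $(QV_\iota)^\perp$. Since $\|y_\iota\|\le1$,

$$
\mathbb E\operatorname{dist}(Q^\top y_\iota,V_\iota)^2\le D/(d-D).
$$

The true output is one of the $y_\iota$, and $F$ is $1$-Lipschitz. Hence

$$
\mathbb Ef(\widehat w)\ge\Delta-\sum_\iota\mathbb E\operatorname{dist}(Q^\top y_\iota,V_\iota)\ge\Delta-M^n\sqrt{D/(d-D)}.
$$

Average over the seed, choose a $Q$ that attains at least the mean, and let $d\to\infty$. ∎

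### A.2 Proof of Part I

A *token system* with parameter $\eta>0$ consists of a finite measure space $(\Omega,\nu)$, a bounded function $a:\Omega\to[0,\infty)$, functions $x_1,\dots,x_{N+1}:\Omega\to[0,1]$, and sets $B_1,\dots,B_N$, such that

$$
\nu(B_t)\le\eta\eta_t,\qquad x_t=0\ \text{ on }B_t,\qquad x_{t+1}=(x_t-\eta_ta)_+\ \text{ off }B_t.\tag{4}
$$

Points of $\Omega$ are tokens. Those in $B_t$ are born at step $t$, and the others decay at rate $a$. Inner products are taken in $L^2(\nu)$.

The *height* is $\phi_t=\langle a,x_t\rangle\ge0$. Bounding its decrease and increase separately gives

$$
|\phi_{t+1}-\phi_t|\le\eta_t\max\{\|a\|^2,\eta\|a\|_\infty\}.\tag{5}
$$

Its *energy* is $\mathcal D(\phi)=\sum(\phi_{c'}-\phi_c)^2/(\theta_{c'}-\theta_c)$, summed over consecutive checkpoints $c<c'$.

**Lemma 2.** *Let the rates be nonincreasing. Let $0<b<1/2$, $\eta\le(1-4b^2)\eta_N$, $H\ge\eta$ and $\gamma,\Delta>0$, and assume $\varepsilon:=n\gamma H/(b^2\eta)\le1/8$. Suppose a token system with parameter $\eta$ satisfies:*

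1. *$\phi_c\ge\Delta$ for all $c\in\mathcal C$;*
2. *$\max\{\|a\|^2,\eta\|a\|_\infty\}\le\gamma$ and $\mathcal D(\phi)\le b^2\eta\gamma$;*
3. *if $\eta_t>H$, then $t,t+1\in\mathcal C$, and $x_t\ge\eta_ta$ wherever $x_t>0$;*
4. *$\|x_t\|^2+2b^2\eta\theta_{N+1}\le1/4$ for all $t$.*

*Then $\mathcal E(\mathcal C,n)\ge\Delta/(1+32\varepsilon)$.*

#### A.2.1 Proof of Lemma 2

The hypotheses give $n\gamma\le b^2\varepsilon$ and $\gamma H\le b^2\eta$. Every vector called *new* below is orthogonal to $L^2(\nu)$ and to all other new vectors. Only finitely many vectors occur, so we work in their finite-dimensional span.

**Step 1: the trajectory.** Take new unit vectors $p_t,q_t$, put $\eta_{N+1}=\eta_N$ within this proof, and define

$$
z_t=x_t+b\sqrt{\eta\eta_t}\,q_t+b\sum_{s<t}\sqrt{\eta\eta_s}\,p_s,\qquad
g_t=\frac{z_t-z_{t+1}}{\eta_t},\qquad h_t=\frac{x_t-x_{t+1}}{\eta_t}.
$$

Condition 4 gives $\|z_t\|\le1/2$. By (4), $-1/\eta_t\le h_t\le0$ on $B_t$, and $h_t=\min\{a,x_t/\eta_t\}$ elsewhere. Therefore

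$$
\|g_t\|^2\le\gamma+(1+3b^2)\eta/\eta_t\le b^2+(1+3b^2)(1-4b^2)\le1.
$$

Since $h_s\le a$ and $x_t\ge0$, we have $\langle h_s,x_t\rangle\le\phi_t$ for all $s,t$. Moreover, $(a-h_t)x_t\le\eta_ta^2/4$ pointwise, and by condition 3 the left side vanishes when $\eta_t>H$. Thus $\langle h_t,x_t\rangle\ge\phi_t-\gamma H/4$.

The new coordinates contribute $b^2\eta$ to $\langle g_s,z_t\rangle$ when $s=t$, and a nonpositive amount otherwise. It follows that

$$
\langle g_t,z_t\rangle\ge\phi_t+\tfrac34b^2\eta,\qquad\langle g_s,z_t\rangle\le\phi_t\quad(s\ne t).\tag{6}
$$

**Step 2: an affine function that is constant on the checkpoints.** Set $\psi_c=\phi_c-\Delta$ for $c\in\mathcal C$, and interpolate linearly in $\theta_t$ between checkpoints. Then $\psi_t\ge0$, and (5) gives $|\psi_{t+1}-\psi_t|\le\gamma\eta_t$. Define

$$
v=a-\sum_{t=1}^N\frac{\psi_{t+1}-\psi_t}{b\sqrt{\eta\eta_t}}\,p_t,\qquad A(z)=\langle v,z\rangle-\psi_1.
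$$

We have $\|v\|^2=\|a\|^2+\mathcal D(\phi)/(b^2\eta)\le2\gamma$. The values $\chi_t:=A(z_t)=\phi_t-\psi_t$ satisfy

$$
\chi_t\le\phi_t,\qquad\chi_c=\Delta\quad(c\in\mathcal C),\qquad|\chi_{t+1}-\chi_t|\le2\gamma H.\tag{7}
$$

For the last bound, note that the increment is zero when $\eta_t>H$.

**Step 3: the objective.** Take new vectors $r_0,\dots,r_n$ of norm $1/2$, and put $\xi_t=b\sqrt{\eta/\eta_t}\,p_t$. We call the $r_j$ and $\xi_t$ *tags*. For each tag $\xi$, take new unit vectors $\sigma_{\xi,0},\dots,\sigma_{\xi,n}$. Let

$$
F(z)=\max\Big\{\max_{t\le N}\langle g_t,z\rangle,\ \ \max_j\big[A(z)+\langle r_j,z\rangle\big],\ \ \max_{\xi,i}\tfrac12|\langle\xi+\sigma_{\xi,i},z\rangle|\Big\}.
$$

The first family drives the base phase, and the second keeps the checkpoints suboptimal. The third family, the *guards*, limits how far a finisher can move along any slope it learns.

All slopes have norm at most one, and $F\ge0=F(0)$. At $z_t$, the second family is at most $\phi_t$ and the guards are at most $b^2\eta/2$. By (6), the piece with slope $g_t$ is uniquely active. Gradient descent from $z_1$ therefore follows $(z_t)$. In the coordinates $w=z-z_1$, both the trajectory and the minimizer $z=0$ lie in the unit ball.

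**Step 4: bounding the coefficients.** Fix at most $n$ slopes. Let $y$ lie in the affine hull of $(z_c)_{c\in\mathcal C}$ plus their span, and put $Y=F(y)\ge0$. We can write

$$
y=z_1+\sum_tK_t(z_{t+1}-z_t)+\sum_je_j(v+r_j)+\sum_{\xi,i}d_{\xi,i}(\xi+\sigma_{\xi,i}).
$$

Here $e_j$ and $d_{\xi,i}$ vanish unless a corresponding slope was chosen. On each interval $c\le t<c'$ between consecutive checkpoints, $K_t$ takes a common value at all $t$ for which $g_t$ was not chosen.

For each tag, some $d_{\xi,i}$ is zero. That guard gives $|\langle\xi,y\rangle|\le2Y$, and the remaining guards then give $|d_{\xi,i}|\le4Y$.

Put $\delta_\xi=\sum_id_{\xi,i}$ and $e=\sum_je_j$. Since $\langle r_j,y\rangle=(e_j+\delta_{r_j})/4$, we have $|e_j|\le8Y+|\delta_{r_j}|$. At most $n$ slopes were chosen in total, so

$$
\sum_\xi|\delta_\xi|\le4nY,\qquad|e|\le8nY.\tag{8}
$$

Let $K'_t=K_t+\delta_{\xi_t}/\eta_t$. Direct computation gives

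$$
\langle\xi_t,y\rangle=b^2\eta K'_t-e(\psi_{t+1}-\psi_t)/\eta_t.
$$

Consequently,

$$
|K'_t|\le\frac{2Y+8n\gamma Y}{b^2\eta}\le\frac{3Y}{b^2\eta}.\tag{9}
$$

**Step 5: the objective stays high.** For some $j$, neither $v+r_j$ nor a guard of $r_j$ was chosen. Then $\langle r_j,y\rangle=0$, so

$$
Y\ge A(y)=\Delta+\sum_tK'_t(\chi_{t+1}-\chi_t)-\sum_t\delta_{\xi_t}\frac{\phi_{t+1}-\phi_t}{\eta_t}+e\|v\|^2.
$$

Call $t$ *exceptional* if $g_t$ or a guard of $\xi_t$ was chosen. There are at most $n$ exceptional indices. Between consecutive checkpoints, the increments of $\chi$ sum to zero. We may therefore subtract from $K'_t$ its common value on the nonexceptional indices of that interval, if there are any. Only exceptional terms remain. By (7) and (9), the first sum has absolute value at most

$$
n\cdot\frac{6Y}{b^2\eta}\cdot2\gamma H=12\varepsilon Y.
$$

By (5) and (8), the last two terms have total absolute value at most $20n\gamma Y\le20\varepsilon Y$. Thus $Y\ge\Delta-32\varepsilon Y$, and Lemma 1 completes the proof. ∎

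### A.3 Proof of Part II

In case (a) of Theorem 1, put $\kappa=1$. In case (b), put $\kappa=k$ and $m=N$. In both cases $L=\log(m/n)$. Let

$$
P=100\kappa\Lambda(L+2).
$$

We may assume $L\ge400\log P$, since otherwise the theorem is trivial for large $C$. Set

$$
b=\frac1P,\qquad\eta=(1-4b^2)\eta_N,\qquad H=P^6\eta,\qquad\mu=P^{13}n\eta,\qquad\gamma=\frac{P^4\eta}{\mu},
$$

$$
U=\frac{m\eta}{P^4},\qquad\Theta=\frac{\sqrt N}{P^3},\qquad t_0=\Big\lceil\frac N{P^8}\Big\rceil.
$$

These choices give $\varepsilon=1/P$, $\log(U/\mu)=L-17\log P$ and $n\le t_0\le2N/P^8$. Assumption 2 implies $\eta_t\le\Lambda/\sqrt t$ for $t\ge n$, and hence

$$
\frac1{P\sqrt N}\le\eta\le\frac\Lambda{\sqrt N},\qquad H\le\mu\le U\le\Theta,\qquad\theta_{t_0+1}\le\Theta,\qquad\eta_t\le H\quad(t\ge t_0).\tag{10}
$$

**Lemma 3.** *For the enlarged checkpoint set $\mathcal C'=\mathcal C\cup\{1,\dots,t_0\}$, there is a token system satisfying conditions 1–4 of Lemma 2 with $\Delta\ge\frac\eta4(L-354\log P)$.*

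#### A.3.1 Proof of Lemma 3

We describe tokens in continuous time $\theta$, and let $x_t$ record their values at $\theta_t$. A token born at time $s$ has value zero up to and including $s$, and value $(1-a(\theta-s))_+$ afterward. The set $B_t$ consists of the tokens born in $[\theta_t,\theta_{t+1})$.

Call a checkpoint $c$ *late* if $\theta_c>2\Theta$, and write $\tau_1,\dots,\tau_J$ for the times $\theta_c$ of the late checkpoints. These checkpoints all belong to $\mathcal C$. Every birth below occurs after time $\Theta$, and therefore during a step of size at most $H$. Let $\phi^1$ denote the height due to the tokens of Step 1 or Step 2, as appropriate.

**Step 1: reusing tokens in case (a).** Index tokens by $u\in[\mu,U]$, with measure $\eta\,du$ and rate $a(u)=1/(2u)$. Token $u$ is born anew at each time $\tau_j-u$ and returns to zero at $\tau_j+u$.

Successive lives are separated by at least $m\eta-2U>H$, and the birth intervals for different $j$ are disjoint. Thus (4) holds. At a late checkpoint every token has value $1/2$, so the height is

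$$
\Delta:=\frac\eta4\log\frac U\mu.
$$

At all other checkpoints of $\mathcal C'$, we have $\phi^1=0$. Its single change along $\mathcal C'$ occurs across a time gap of at least $U$. Hence $\mathcal D(\phi^1)\le\Delta^2/U\le\eta^2L^2/\mu$.

**Step 2: sharing tokens in case (b).** Index tokens by pairs $(j,s)$ with $\tau_j-s\in[\mu,U]$. Token $(j,s)$ is born once, at time $s$, and has rate $1/(2(\tau_j-s))$. The measure is $\eta\pi_j(s)\,ds$, where

$$
\pi_j(s)=\frac{|\tau_j-s|^{-1/2}}{\sum_l|\tau_l-s|^{-1/2}}.
$$

Since $\sum_j\pi_j=1$ almost everywhere, (4) holds.

Fix $i$ and put $D_j=|\tau_j-\tau_i|$. Consider $s=\tau_i-u$ with $u\in[2\mu,U/2]$. If $D_j\le u/2$, then $u_j:=\tau_j-s$ lies in $[u/2,3u/2]$, so token $(j,s)$ exists. Its rate times its value at $\tau_i$ is

$$
\frac1{2u_j}\Big(1-\frac u{2u_j}\Big)=\frac1{4u}\Big(1-\frac{D_j^2}{u_j^2}\Big)\ge\frac1{4u}\Big(1-\frac{3D_j}{u+D_j}\Big).
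$$

If $D_j>u/2$, the last expression is negative and remains a valid lower bound.

Let $Z(u)=\sum_l(u+D_l)^{-1/2}$. Then $\pi_j(\tau_i-u)\le|u-D_j|^{-1/2}/Z(u)$, so the height at $\tau_i$ is at least

$$
\frac\eta4\Big(\log\frac U{4\mu}-3\sum_{j\ne i}\int_0^\infty\frac{\omega_j(u)}{\sqrt{|u-D_j|}}\,du\Big),\qquad\omega_j(u)=\frac{D_j}{u(u+D_j)Z(u)}.\tag{11}
$$

We may replace $|u-D_j|$ by $u+D_j$ in each integral at the cost of a factor $56$. Outside $[D_j/2,2D_j]$, this follows from $|u-D_j|\ge(u+D_j)/3$. Inside that interval, $\omega_j$ varies by a factor of at most $16$, and the integrals of $|u-D_j|^{-1/2}$ and $(u+D_j)^{-1/2}$ have ratio less than $3.5$.

After the replacement, the sum is an exact derivative:

$$
\sum_{j\ne i}\frac{\omega_j(u)}{\sqrt{u+D_j}}=2\frac d{du}\log\big(\sqrt u\,Z(u)\big).
$$

The function $\sqrt uZ(u)$ tends to $1$ at zero and to $J\le k$ at infinity. Therefore (11) is at least

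$$
\Delta:=\frac\eta4\Big(\log\frac U{4\mu}-336\log k\Big).
$$

It remains to bound the energy. A token of age $u$ contributes at most $\min\{1/(2\mu),1/(4u)\}$, and none lives longer than $2U$. Thus $0\le\phi^1\le\frac\eta4(1+\log(4U/\mu))\le\eta L$. The squared norm of the rates is at most $k\eta/(4\mu)$, so (5) shows that $\phi^1$ is $(k\eta/\mu)$-Lipschitz in $\theta_t$. Since $\phi^1_t=0$ for $t\le t_0$, at most $k$ terms of its energy are nonzero. Hence $\mathcal D(\phi^1)\le k^2L\eta^2/\mu$.

**Step 3: covering the early checkpoints.** In both cases, $\frac\eta4(L-354\log P)\le\Delta\le\eta L/4$. Add one atom of measure $8\Delta\Theta$, with initial value $1$ and rate $1/(4\Theta)$. Its height is

$$
\phi_t^0=2\Delta\big(1-\theta_t/(4\Theta)\big)_+.
$$

This is at least $\Delta$ when $\theta_t\le2\Theta$, which establishes condition 1. Its energy is at most its Lipschitz constant times its total variation, so $\mathcal D(\phi^0)\le\Delta^2/\Theta\le\eta^2L^2/\mu$.

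**Step 4: the remaining conditions.** For the combined system,

$$
\|a\|^2\le\frac{\kappa\eta}{4\mu}+\frac\Delta{2\Theta}\le\gamma,\qquad\eta\|a\|_\infty\le\frac\eta{2\mu}\le\gamma,
$$

$$
\mathcal D(\phi)\le2\mathcal D(\phi^0)+2\mathcal D(\phi^1)\le\frac{P^2\eta^2}\mu=b^2\eta\gamma.
$$

This is condition 2. If $\eta_t>H$, then $t<t_0$ by (10). Only the atom is then alive, and it survives the step, giving condition 3. Finally,

$$
\|x_t\|^2+2b^2\eta\theta_{N+1}\le8\Delta\Theta+2\eta U+\frac{2\Lambda^2}{P^2}\le\frac{2(L+1)\Lambda}{P^3}+\frac{2\Lambda^2}{P^2}\le\frac14.
$$

This proves condition 4. ∎

### A.4 Proof of Theorem 1

Additional checkpoints can only help a finisher. Lemmas 2 and 3, together with $33L\le P$, give

$$
\mathcal E(\mathcal C,n)\ge\mathcal E(\mathcal C',n)\ge\Big(1-\frac{33}P\Big)\frac{\eta_N}4(L-354\log P)\ge\frac{\eta_N}4(L-355\log P).
$$

Both parts follow from the definition of $P$. ∎

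## Appendix B. Convergence analysis (proof of Theorem 2)

### B.1 Preliminaries

For $w\in\mathcal W$ and $\mu>0$, define the Moreau envelope

$$
M_\mu(w)=\min_{u\in\mathcal W}\Big\{f(u)+\frac{\|u-w\|^2}{2\mu}\Big\}.
$$

It is convex in $w$ and satisfies $f(w)-\mu/2\le M_\mu(w)\le\min\{f(w),f^*+2/\mu\}$.

**Lemma 4.** *For projected stochastic subgradient descent with any nonnegative rates, and any $s\le\tau$,*

$$
\mathbb EM_\mu(w_\tau)\le\mathbb EM_{\mu+2(\theta_\tau-\theta_s)}(w_s)+\sum_{t=s}^{\tau-1}\frac{\eta_t^2}{2\mu+4(\theta_\tau-\theta_{t+1})}.
$$

#### B.1.1 Proof of Lemma 4

Condition on the past at step $t$, and fix $u\in\mathcal W$. Put $\lambda=\mu/(\mu+\eta_t)$ and $u'=\lambda u+(1-\lambda)w_t$. Convexity and nonexpansiveness of the projection give

$$
f(u')\le f(u)+(1-\lambda)(f(w_t)-f(u)),
$$

$$
\mathbb E\|w_{t+1}-u'\|^2\le\lambda^2\|w_t-u\|^2-2\lambda\eta_t(f(w_t)-f(u))+\eta_t^2.
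$$

Add $1/(2\mu)$ times the second inequality to the first. The terms containing $f(w_t)$ cancel, and $\mu/\lambda^2\ge\mu+2\eta_t$. Minimizing over $u$ yields $\mathbb EM_\mu(w_{t+1})\le M_{\mu+2\eta_t}(w_t)+\eta_t^2/(2\mu)$. Iterate backward from $\tau$. ∎

### B.2 Proof of Theorem 2

Write $\eta=\eta_N$ and $\mu=n\eta/2$. For the WSqD base, $\eta_t^2\le\eta^2N/t$ and $1/(N\eta)\le\sqrt2/(c_0\sqrt N)$. We repeatedly use

$$
\sum_{i=0}^J\frac1{x+4i}\le\frac1x+\frac14\log\Big(1+\frac{4J}x\Big).
$$

**Step 1: the cooldown.** Apply Lemma 4 to a cooldown started at $\bar w$, with terminal envelope parameter $\eta/n$. The step of size $i\eta/n$ contributes $(\eta/n)i^2/(2+2i(i-1))\le\eta/n$, and the step with $i=0$ contributes nothing. The initial parameter is $\eta/n+(n-1)\eta\ge\mu$. Since $f\le M_{\eta/n}+\eta/(2n)$,

$$
\mathbb Ef(\widehat w)\le\mathbb EM_\mu(\bar w)+\eta.\tag{12}
$$

**Step 2: the latest checkpoint.** Apply Lemma 4 from $\lceil N/2\rceil$ to $N+1$. For $i\le N/2$ we have $\eta_{N-i}^2\le\eta^2(1+2i/N)$, so

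$$
\mathbb EM_\mu(w_{N+1})-f^*\le\frac2{N\eta}+\eta\sum_{i=0}^{\lfloor N/2\rfloor}\frac{1+2i/N}{n+4i}\le\frac2{N\eta}+\frac\eta4\log\frac Nn+C\eta.
$$

Together with (12), this proves (a).

**Step 3: merging.** Put $\ell=L+6$. If $m\ge N/\ell$, then $\log(N/n)\le L+\log\ell$, and (b) follows from (a).

Otherwise, let $s$ be the last checkpoint with $N+1-s\ge N/\ell$. Then $N+1-s\le3N/\ell\le N/2$, and so $\eta_s^2\le(1+6/\ell)\eta^2$. Put $S=\theta_{N+1}-\theta_s\ge N\eta/\ell$. Let $\tau(t)$ be the first checkpoint after $t$, and define

$$
\bar w=\frac1S\sum_{t=s}^N\eta_tw_{\tau(t)}.
$$

Since $\tau(t)-t\le2m$, Lemma 4 gives

$$
\mathbb EM_\mu(w_{\tau(t)})\le\mathbb Ef(w_t)+\Big(1+\frac6\ell\Big)\eta\Big(1+\frac14\log\Big(1+\frac{8m}n\Big)\Big)\le\mathbb Ef(w_t)+\frac{\eta L}4+C\eta.
$$

Next, sum the usual one-step distance inequality over $t=s,\dots,N$, with the minimizer defining $M_S(w_s)$ as comparator. This gives

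$$
\frac1S\sum_{t=s}^N\eta_t\mathbb Ef(w_t)\le\mathbb EM_S(w_s)+\frac{\eta_s}2.
$$

Finally, apply Lemma 4 from $\lceil N/4\rceil$ to $s$. This range has at least $N/4$ steps, all in $[\eta,2\eta]$, so

$$
\mathbb EM_S(w_s)\le f^*+\frac4{N\eta}+C\eta\log\ell.
$$

These three estimates, convexity of $M_\mu$, and (12) prove (b). ∎

## Appendix C. Horizon-free base phases (proof of Theorem 3)

### C.1 Preliminaries

The next lemma handles base phases whose rates are much too small or much too large.

**Lemma 5.** *For every positive nonincreasing base schedule and every checkpoint set,*

$$
\mathcal E(\mathcal C,n)\ge\min\Big\{\frac1{20\theta_{N+1}},\frac1{4\sqrt n}\Big\},\qquad
\mathcal E(\mathcal C,n)\ge\frac14\min\Big\{\eta_N,\frac1{\eta_1},\frac1{\sqrt n}\Big\}.
$$

#### C.1.1 Proof of Lemma 5

Take orthonormal vectors $q_1,\dots,q_{N+1},r_0,\dots,r_n$.

For the first bound, let $\delta$ be its right side and set

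$$
F(w)=\max\Big\{\delta(2-4\langle q_1,w\rangle),\ \delta+\max_j\langle r_j,w\rangle\Big\}.
$$

The run moves along $q_1$ by at most $4\delta\theta_{N+1}\le1/5$, so the first piece stays uniquely active. The point $q_1/2-\delta\sum_jr_j$ lies in the unit ball and has value zero. Any span of the checkpoints and $n$ slopes is orthogonal to some $r_j$, so $F\ge\delta$ on it. Lemma 1 applies.

For the second bound, again let $\delta$ be its right side. Put $z_t=\sqrt{2\delta\eta_t}\,q_t$, with $\eta_{N+1}=\eta_N$, and $g_t=(z_t-z_{t+1})/\eta_t$. Set

$$
F(z)=\max\Big\{\max_t\langle g_t,z\rangle,\ \delta+\max_j\langle r_j,z\rangle\Big\}.
$$

We have $\|g_t\|^2\le4\delta/\eta_t\le1$, $\langle g_t,z_t\rangle=2\delta$, and $\langle g_s,z_t\rangle\le0$ for $s\ne t$. Thus the run from $z_1$ follows $(z_t)$ with unique active pieces. These points, and the zero $-\delta\sum_jr_j$ of $F$, lie within distance one of $z_1$. Translate by $z_1$ and conclude as before. ∎

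### C.2 Proof of Theorem 3

The upper bound follows from Theorem 2(a). For the lower bound, put $L=\log(1/\alpha)$ and $K=c\sqrt L$, and suppose the limit superior is smaller than $K$. Then $\mathcal E(\mathcal C_T,n)\le K/\sqrt N$ for all large $T$.

For small $\alpha_0$, we have $K\ge1$ and $1/(4\sqrt n)>K/\sqrt N$ for large $T$. As $T$ varies, $N$ takes every sufficiently large integer value. Lemma 5 therefore gives

$$
\theta_{N+1}\ge\frac{\sqrt N}{20K},\qquad\eta_N\le\frac{4K}{\sqrt N}\qquad\text{for all large }N.
$$

The second inequality implies $\theta_{t+1}\le9K\sqrt t$ for all large $t$. The first implies $\eta_N\ge1/(50K\sqrt N)$ infinitely often, since otherwise $\theta_{N+1}\le\sqrt N/(25K)+O(1)$. Because $n\to\infty$, Assumption 2 holds with $\Lambda=50K$ for infinitely many $T$.

Choose $c<1/20$ small enough in terms of the constant in Theorem 1, and then choose $\alpha_0$ small enough. At these horizons, Theorem 1(b) with $k\le\alpha^{-c}$ gives

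$$
\frac K{\sqrt N}\ge\mathcal E(\mathcal C_T,n)\ge\frac{\eta_NL}8\ge\frac L{400K\sqrt N}.
$$

This contradicts $K^2=c^2L<L/400$. ∎
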